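# Small influence means collapse under random restrictions, up to approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

A small-depth circuit is made constant by a suitable random restriction, and this is why its total influence is small. We prove that, after a small change of the function, the second property implies the first. Let $f$ be any Boolean function, with total influence $I$ under the uniform distribution. For every $p$ one can change an $O(pI)$ fraction of its values so that a random restriction, leaving each variable free with probability $p$, makes it exactly constant except with probability $O(pI)$. The bound on the sum of the two errors is optimal up to the constant, and a matching converse holds. Friedgut's junta theorem gives such a conclusion only for $p$ exponentially small in $I$.

Keywords: Random restrictions, total influence, constant depth circuits, relative entropy.

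## 1 Introduction

What we know about the Fourier transform of small-depth circuits comes from random restrictions. Linial, Mansour and Nisan [12] turned the switching lemma [8] into a bound on the Fourier mass of large sets. Håstad [9] sharpened this bound, and Tal [20] found its optimal form. Along the same lines Boppana [3] proved that a circuit of depth $d$ and size $2^s$ has total influence $O(s)^{d-1}$.

It is natural to ask how much is lost along the way. Benjamini, Kalai and Schramm [2] conjectured that monotone functions of small influence are close to small-depth circuits of corresponding size; see also [10]. O'Donnell and Wimmer [14] refuted this, and Rossman, Servedio and Tan [18] refuted much weaker versions. The circuit thus cannot be recovered from the influence bound. We show that its collapse under random restrictions can.

Let $I(f)$ be the total influence of $f$. Let $N_p(g)$ be the probability that $g$ is not constant after a random restriction that leaves each variable free with probability $p$. Inputs are uniformly distributed throughout. Our main result, Theorem 4.1, is that for every Boolean $f$ and every $p$ there is a Boolean $g$ with

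$$\Pr[f\ne g]+N_p(g)\le C\,p\,I(f),$$

where $C$ is an absolute constant. No assumption such as monotonicity is made on $f$. We also prove the following.

- One $g$ at distance $\epsilon$ from $f$ serves all $p$ up to order $\epsilon/I(f)$, at the cost of a squared logarithm (Theorem 5.2).
- If $g$ may be random, only the positions of the free variables need to be random. The bound $O(pI(f)/\epsilon)$ holds for every fixed assignment supplying the other values (Theorem 5.3).
- The minima over $g$ of $\Pr[f\neq g]+N_p(g)$ and of $\Pr[f\ne g]+pI(g)$ agree up to absolute constants (Theorem 5.4).

The last statement identifies two classical methods for average-case lower bounds at constant error. One shows that every approximator of a given function survives a random restriction. The other shows that every approximator has large influence. Whenever one of them succeeds, so does the other.

It is immediate that a typical restriction of $f$ is *close* to constant when $pI(f)$ is small. The difficulty is to make it *exactly* constant. The restricted function has exponentially many inputs, and each of them lies in exponentially many other subcubes that must be corrected consistently. Most of these intersection points may be atypical, so that the influence of $f$ says nothing about them.

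Exact collapse was known under stronger hypotheses, namely exponentially decaying Fourier tails [20] or a bound on the maximal sensitivity [6]. From total influence alone, the best earlier result that we know of is Friedgut's junta theorem [4]. For error $\epsilon$ it requires $p=2^{-O(I/\epsilon)}$, where we obtain $p=\Omega(\epsilon/I)$. Our result therefore has content also when $I$ is polynomial in $n$. For instance, degree $d$ polynomial threshold functions have influence at most $8d\sqrt n$ [16], so we may take $p=\Omega(\epsilon/(d\sqrt n))$. Closest in spirit is the removal lemma for product graphs of Friedgut and Regev [5]. It also removes all conflicts by deleting a small set, but it does not give a linear bound.

We recover only the first case of the switching lemma, the probability of not being constant. We do not prove that $g$ has exponentially decaying Fourier tails, we do not construct a circuit for $g$, and our constant $C$ is very large.

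By duality, an obstruction to correcting $f$ is a way of moving mass from subcubes where $f$ is mostly 1 to points inside them where $f$ is 0. We replace it by the movement of least relative entropy and show that this one stays close to uniform at all intermediate times. Then it cannot cross the boundary of $f$ often. Convexity along optimal transport is due to McCann [13]. Couplings of least relative entropy are known as Schrödinger bridges [11], and related convexity statements on the cube appear in [15, 19]. In Lemma 3.2 we pass from entropy bounds to density bounds by an argument of Rajala [17].

The paper is organized as follows. Section 2 contains the tools. In Section 3 we approximate $f$ by a real function whose influence is evenly spread. In Section 4 we prove the main theorem, and in Section 5 we treat all rates at once and prove the converse. Section 6 gives examples showing the limits of the results.

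## 2 Preliminaries

Boolean functions map $\{0,1\}^n$ to $\{0,1\}$ and are identified with the sets on which they equal 1. We write $x^i$ for $x$ with coordinate $i$ flipped, and $\|h\|=E|h(x)|$. All constants hidden in $O(\cdot)$ are absolute.

### 2.1 Restrictions and influence

A set $W\subseteq[n]$ is *$p$-random* if it contains each index independently with probability $p$. Let $[x,W]$ be the subcube of points that agree with $x$ outside $W$. A random restriction $\rho\in R_p$ is the subcube $[x,W]$ with $x$ uniform and $W$ $p$-random. The elements of $W$ are its *stars*.

For a real function $h$, let $h(\rho)$ be the average of $h$ over $\rho$, and define

$$I(h)=\sum_i E|h(x)-h(x^i)|,\qquad N_p(h)=E_{\rho\in R_p}\Big[\max_\rho h-\min_\rho h\Big].$$

For Boolean functions these are the quantities of the introduction. Note that $N_p(h)$ is nondecreasing in $p$ and that $N_p(h)/p\to I(h)$ as $p\to0$.

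Suppose that $h$ takes values in $[0,1]$. Let $h_\theta$ be the indicator of $h>\theta$, with $\theta$ uniform in $[0,1]$. The probability that $h_\theta$ is not constant on $\rho$ is $\max_\rho h-\min_\rho h$. In the same way, for Boolean $f$,

$$E_\theta N_p(h_\theta)=N_p(h),\qquad E_\theta I(h_\theta)=I(h),\qquad E_\theta\|h_\theta-f\|=\|h-f\|. \tag{1}$$

Let $x'$ be obtained from $x$ by flipping a $q$-random set. Flipping one coordinate at a time shows that

$$\Pr[f(x)\ne f(x')]\le qI(f). \tag{2}$$

Two independent points of $\rho\in R_p$ are related in this way with $q=p/2$. Since $\min(a,1-a)\le 2a(1-a)$, we get

$$E_{\rho\in R_p}\min\big(f(\rho),1-f(\rho)\big)\le pI(f)/2. \tag{3}$$

In particular, $f$ is within distance $I(f)/2$ of a constant.

We use the following standard consequence of the max-flow min-cut theorem.

**Lemma 2.1** *Consider a finite bipartite graph with nonnegative vertex weights. The least weight of a vertex cover equals the largest mass of a nonnegative measure on the edges whose two marginals are pointwise at most the vertex weights.*

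### 2.2 Relative entropy

We compare a probability distribution $Q$ with a reference distribution $P$ on a finite set. For a random variable $X$, let $D(X)$ be the relative entropy of its law under $Q$ with respect to its law under $P$, using natural logarithms. Let $D(Y|X)=D(X,Y)-D(X)$. We freely use the chain rule, and the fact that applying a function does not increase $D$.

Suppose that $\xi_1,\dots,\xi_k$ are independent under $P$, and that a random set $S$ contains each index with probability $\theta$. Then we have Shearer's inequality

$$E_S\,D(\xi_S)\le\theta\,D(\xi). \tag{4}$$

Indeed, the chain rule and convexity give $D(\xi_S)\le\sum_{j\in S}D(\xi_j|\xi_1,\dots,\xi_{j-1})$.

If $Y$ is a real function of $X$ and $L>0$, the variational formula for relative entropy gives

$$E_QY\le\frac{D(X)+\ln E_Pe^{LY}}{L}. \tag{5}$$

When $0\le Y\le1$ we have $e^{LY}\le1+e^LY$, and hence

$$E_QY\le\frac{D(X)+e^LE_PY}{L}. \tag{6}$$

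Now let $X,Y,Z$ be a Markov chain under $P$. Call $Q$ a *tilt* if its density with respect to $P$ is a function of $(X,Z)$. Call a tilt *optimal* if it minimizes $D(X,Z)$ among all tilts that give $X$ the same law and give $Z$ the same law. Any distribution on the pairs $(X,Z)$ of positive probability defines a tilt. By compactness there is an optimal tilt with the same two marginals.

**Lemma 2.2** *Let $0\le\theta\le1$, and suppose that every tilt satisfies*

$$D(Y|X)\le\theta\,D(Z|X)\qquad\text{and}\qquad D(Y|Z)\le(1-\theta)\,D(X|Z).$$

*Then every optimal tilt satisfies $D(Y)\le(1-\theta)D(X)+\theta D(Z)$.*

**Proof:** Let $Q$ be optimal, and let $Q'(x,y,z)=Q(x,y)Q(y,z)/Q(y)$. Since $P$ factors in the same way, the relative entropy of $Q'$ with respect to $P$ is $D(X,Y)+D(Y,Z)-D(Y)$. The law of $(X,Z)$ under $Q'$ has the same marginals as under $Q$. Optimality therefore gives

$$D(X,Z)\le D(X,Y)+D(Y,Z)-D(Y).$$

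By hypothesis,

$$D(X,Y)\le(1-\theta)D(X)+\theta D(X,Z),\qquad D(Y,Z)\le\theta D(Z)+(1-\theta)D(X,Z).$$

Substitute these two bounds and cancel $D(X,Z)$. ■

## 3 Spreading the influence

The influence of $f$ may come from a few points of very large sensitivity, and an entropy bound does not control such points. In this section we remove them.

**Theorem 3.1** *For every Boolean $f$ and every $\delta>0$ there are functions $h,c_1,\dots,c_n:\{0,1\}^n\to[0,1]$ such that*

1. *$\|h-f\|\le10\,\delta I(f)$;*
2. *$|h(x)-h(x^i)|\le c_i(x)+c_i(x^i)$ for all $x$ and $i$;*
3. *$\sum_ic_i(x)\le1/\delta$ for all $x$, and $E\sum_ic_i(x)\le10\,I(f)$.*

We work on $\mathbb Z_N^n$ with the uniform probability measure $\mu$. The distance between two points is the largest cyclic distance in any coordinate. A nonnegative measure is *bounded* if it is pointwise at most $\mu$. Two measures are *$T$-close* if they are the marginals of a nonnegative measure on pairs at distance at most $T$.

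**Lemma 3.2** *Let $T\geq1$ be an integer. If $\alpha$ and $\beta$ are bounded and $2T$-close, then some bounded measure is $T$-close to both.*

**Proof:** Under $P$, let $X$ be uniform, $Y=X+\Delta_1$ and $Z=Y+\Delta_2$, where the increments are independent and uniform in $\{-T,\dots,T\}^n$. The triples of positive probability are those whose consecutive distances are at most $T$. Every pair at distance at most $2T$ extends to such a triple.

Under a tilt, $\Delta_1$ and $\Delta_2$ have the same conditional law given $X$. Hence (4) gives

$$D(Y|X)\le\tfrac12D(\Delta_1,\Delta_2|X)=\tfrac12D(Z|X).$$

The same holds with $X$ and $Z$ exchanged, so Lemma 2.2 applies with $\theta=1/2$.

Consider all nonnegative measures on these triples with outer marginals $\alpha$ and $\beta$. Choose one, $\Pi$, whose middle marginal $\gamma$ minimizes $\sum_y\gamma(y)^2$. Let $M$ be the maximum of $\gamma/\mu$, and let $F$ be the set on which it is attained. Suppose for a contradiction that $M>1$.

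Let $\Pi'$ be the part of $\Pi$ with middle point in $F$. Its mass is $m=M\mu(F)$. The outer marginals of $\Pi'/m$ have density at most $1/m$, and thus relative entropy at most $\ln(1/m)$. By Lemma 2.2, an optimal tilt $Q$ with these marginals has

$$D(Y)\le\ln(1/m)<\ln(1/\mu(F)).$$

Hence $Q(Y\notin F)>0$.

For small $\lambda>0$ the measure $\Pi+\lambda(mQ-\Pi')$ is nonnegative and has outer marginals $\alpha$ and $\beta$. The derivative of $\sum_y\gamma(y)^2$ in this direction is

$$2m\Big(E_Q\gamma(Y)-\max_y\gamma(y)\Big)<0.$$

This contradicts the choice of $\Pi$. ■

**Proof of Theorem 3.1:** Write $I=I(f)$. We may assume that $I>0$. Take a large even $N$, and a power of two $K$ with $\delta\le K/N\le2\delta$. Split $\mathbb Z_N$ into two arcs of equal length, labeled 0 and 1. This makes $f$ a function on $\mathbb Z_N^n$.

Call a point a *boundary point* if $f$ takes the other value at some point at distance 1 from it. The two arcs have four endpoints in all. At a boundary point, either two coordinates are at endpoints, or one coordinate is at an endpoint and $f$ is sensitive to it. For large $N$ the boundary points therefore have measure at most

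$$4I/N+8n^2/N^2\le5I/N.$$

Join $u\in f^{-1}(1)$ to $v\in f^{-1}(0)$ when their distance is at most $K$, and weight the vertices by $\mu$. Let $m$ be the least weight of a vertex cover. By Lemma 2.1 there are bounded $K$-close measures $\gamma_0$ and $\gamma_K$ of mass $m$, supported on $f^{-1}(1)$ and $f^{-1}(0)$ respectively.

Repeated use of Lemma 3.2 gives bounded measures $\gamma_1,\dots,\gamma_{K-1}$ such that consecutive ones are 1-close. From one measure to the next, the integral of $f$ drops by at most the measure of the boundary points. Thus

$$m\le5KI/N\le10\,\delta I.$$

Remove the cover, and replace each remaining point $u$ by the cell $u/N+[0,1/N)^n$ of the torus $(\mathbb R/\mathbb Z)^n$. We obtain sets $A$ and $B$, on which $f$ equals 1 and 0 respectively. They are at $\ell_\infty$-distance at least $\delta$, and their union misses measure at most $10\,\delta I$. Define

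$$\phi(z)=\max\big(0,\,1-\operatorname{dist}(z,A)/\delta\big),$$

with $\phi=0$ if $A$ is empty. This function equals $f$ on $A\cup B$ and is $1/\delta$-Lipschitz for $\ell_\infty$. Hence $\sum_i|\partial_i\phi|\le1/\delta$ almost everywhere, and the gradient vanishes almost everywhere on $A\cup B$.

Let $h(x)$ and $b_i(x)$ be the averages of $\phi$ and $|\partial_i\phi|$ over the points of the torus labeled $x$. Let $c_i=\min(1,b_i)$. Statements 1 and 3 follow at once.

The oscillation of $\phi$ on a circle in direction $i$ is at most the integral of $|\partial_i\phi|$ over that circle. Averaging over the other coordinates gives $|h(x)-h(x^i)|\le(b_i(x)+b_i(x^i))/2$. The left side is also at most 1, and statement 2 follows. ■

## 4 A single rate

In this section we prove the main theorem.

**Theorem 4.1** *There is an absolute constant $C_0\ge1$ such that for every Boolean $f$ and every $0<p\le1$ there is a Boolean $g$ with*

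$$\|f-g\|+N_p(g)\le C_0\,p\,I(f).$$

We first correct the subcubes on which $f$ is mostly 1. This is the main step. A short correlation argument then handles the other side.

**Lemma 4.2** *For every Boolean $f$ and every $0<p<1$ there is a set $A$ such that, for uniform $x$ and $p$-random $W$,*

$$\|A-f\|=O(pI(f))\qquad\text{and}\qquad\Pr\big[x\in A,\ [x,W]\not\subseteq A\big]=O(pI(f)).$$

**Proof:** Write $I=I(f)$. Join a subcube $\rho$ to a point $x$ when $x\in\rho$, $f(\rho)\ge1/2$ and $f(x)=0$. Weight the subcubes by $R_p$ and the points uniformly. Let $m(p)$ be the least weight of a vertex cover. We claim that

$$m(p)=O(pI). \tag{7}$$

This suffices. Let $A$ consist of $f^{-1}(1)$ and the points of an optimal cover, so that $\|A-f\|\le m(p)$. Every $\rho$ outside the cover with $f(\rho)\ge1/2$ is contained in $A$. By (3),

$$\Pr[\rho\subseteq A]\ge Ef-pI/2-m(p).$$

Since $\Pr[x\in A]\le Ef+m(p)$, the second statement of the lemma follows by subtraction.

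To prove (7), fix $\tau=e^{-16}$ and $L=144$. We establish the recursion

$$m(p)\le\frac{m(\tau p)}{4\tau}+O(pI). \tag{8}$$

The subcubes with at least one star form a cover, so $M=\sup_pm(p)/p$ is at most $n$. Dividing (8) by $p$ gives $M\le M/4+O(I)$, which is (7).

Fix $p$ and write $m=m(p)$. Under the reference distribution $P$, let $x$ be uniform and $W$ be $p$-random. For $0\le s\le1$ let

$$\rho_s=[x,W\cap S],$$

where $S$ is an independent $s$-random set. Then $\rho_s$ has law $R_{sp}$. Given $x$ and $\rho_s$, the subcube $\rho_1$ is obtained by freeing each fixed coordinate of $\rho_s$ independently with probability $p(1-s)/(1-sp)$. Hence $x,\rho_s,\rho_1$ is a Markov chain.

We check the hypothesis of Lemma 2.2. Under any tilt, $S$ remains independent of $(x,\rho_1)$.

- Given $x$, the subcube $\rho_1$ is described by the indicators of $i\in W$. These are independent under $P$, and $\rho_s$ is determined by $S$ and the indicators in $S$.
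- Given $\rho_1$, the bits of $x$ are independent under $P$, and $\rho_s$ is determined by $S$ and the bits outside $S$.

By (4), the hypothesis holds with $\theta=s$.

Lemma 2.1 gives a measure $\pi$ of mass $m$ on the edges of our graph, with marginals at most the vertex weights. Add to $\pi$ the law of $(x,\rho_1)$ under $P$, multiplied by $1-m$. The result is a probability distribution. Each of its two marginals has a density of the form $1-m+\varphi$, where $0\le\varphi\le1$ and $E_P\varphi=m$. The relative entropy of such a density is at most

$$\ln E_P(1-m+\varphi)^2\le\operatorname{Var}_P\varphi\le m.$$

Let $Q$ be an optimal tilt with these marginals. Its law of $(x,\rho_1)$ does not depend on $s$. Lemma 2.2 gives

$$D(\rho_s)\le m\qquad\text{for all }0\le s\le1. \tag{9}$$

The difference $f(\rho_1)-f(x)$ has mean zero under $P$ and is at least $1/2$ on the support of $\pi$. Its mean depends only on the two marginals, so

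$$E_Q[f(\rho_1)-f(x)]\ge m/2. \tag{10}$$

Take $h$ and $c_i$ from Theorem 3.1 with $\delta=e^Lp$. We split the difference in (10) as

$$\big(f(\rho_1)-h(\rho_1)\big)+\big(h(\rho_1)-h(\rho_\tau)\big)+\big(h(\rho_\tau)-f(\rho_\tau)\big)+\big(f(\rho_\tau)-f(x)\big) \tag{11}$$

and bound the four means under $Q$.

*The first and third terms.* Their absolute values lie in $[0,1]$ and have mean at most $10e^LpI$ under $P$. By (6) and (9), each has mean at most

$$(m+10e^{2L}pI)/L \tag{12}$$

under $Q$.

*The second term.* Let $Z(\rho)$ be the sum of $c_i(\rho)$ over the stars $i$ of $\rho$. For $i\notin V$, statement 2 of Theorem 3.1 gives

$$h([x,V\cup\{i\}])-h([x,V])=\tfrac12E_{y\in[x,V]}\big[h(y^i)-h(y)\big]\le c_i([x,V\cup\{i\}]).$$

For fixed $x$ and $W$, the mean of $h(\rho_s)$ over $S$ is a polynomial in $s$. Its derivative is the sum over $i\in W$ of the means of these differences, with $V=(W\cap S)\setminus\{i\}$. The event $i\in S$ has probability $s$ and is independent of this $V$. Therefore

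$$\frac d{ds}E_Qh(\rho_s)\le\frac1s\,E_QZ(\rho_s). \tag{13}$$

By Jensen's inequality, and since $0\le c_i\le1$,

$$E_Pe^{LZ(\rho_s)}\le E_x\prod_i\Big(1+sp\big(e^{Lc_i(x)}-1\big)\Big)\le E_x\exp\Big(pe^L\sum_ic_i(x)\Big).$$

The last exponent lies in $[0,1]$ and has mean at most $10e^LpI$. So the right side is at most $1+20e^LpI$. By (5) and (9), $E_QZ(\rho_s)\le(m+20e^LpI)/L$. Integrating (13) from $\tau$ to 1, we get

$$E_Q[h(\rho_1)-h(\rho_\tau)]\le16\,(m+20e^LpI)/L. \tag{14}$$

*The fourth term.* We cannot integrate (13) down to 0, and here we use an optimal cover at rate $\tau p$ instead. Let $Y_1$ equal 1 if $\rho_\tau$ is in this cover, and $\min(f(\rho_\tau),1-f(\rho_\tau))$ otherwise. Let $Y_2$ indicate that $x$ is in the cover. Since $x\in\rho_\tau$, the covering property gives

$$f(\rho_\tau)-f(x)\le Y_1+Y_2.$$

By (3), $E_P[Y_1+Y_2]\le m(\tau p)+pI$. Apply (6) to each of $Y_1$ and $Y_2$, with 16 in place of $L$, and use (9). This gives

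$$E_Q[f(\rho_\tau)-f(x)]\le\frac m8+\frac{m(\tau p)+pI}{16\tau}. \tag{15}$$

By (12) and (14), the first three terms of (11) contribute at most $18m/L+O(pI)=m/8+O(pI)$. Combining this with (10) and (15), we obtain

$$\frac m2\le\frac m4+\frac{m(\tau p)}{16\tau}+O(pI).$$

This is (8), and the proof is complete. ■

The next lemma lets us walk back from a specially chosen point of a random subcube to a uniformly distributed one. The idea of conditioning on a decreasing event is familiar from the proof of the switching lemma [8].

**Lemma 4.3** *Fix $x$ and a linear order on $\{0,1\}^n$. Let $V$ be $q$-random, let $y$ be the first point of $[x,V]$, and let $z$ be $x$ with all of $V$ flipped. Let $U$ be the set of coordinates on which $y$ and $z$ differ. Then for every increasing function $\Phi$ on subsets of $[n]$, and every possible value $y_0$ of $y$,*

$$E[\Phi(U)\mid y=y_0]\le E\,\Phi(V).$$

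**Proof:** Let $J$ be the set on which $x$ and $y_0$ differ. We have $y=y_0$ exactly when $V\supseteq J$ and $[x,V]$ contains no earlier point. In this case $U=V\setminus J$. So $U$ is a $q$-random subset of $[n]\setminus J$ conditioned on a decreasing event. By Harris's inequality [7], this conditioning does not increase the mean of $\Phi$. Adding a $q$-random subset of $J$ does not decrease it. ■

Note that if $x$ is uniform, then $(z,V)$ has the same law as $(x,V)$, and $[z,V]=[x,V]$.

**Proof of Theorem 4.1:** If $p\ge1/2$, let $g$ be the constant nearest to $f$. Otherwise take $A$ from Lemma 4.2 at rate $2p$, and let $\eta=O(pI(f))$ bound both quantities in that lemma. With $W$ $p$-random, define

$$g=\big\{y:\ \Pr_W\big[[y,W]\subseteq A\big]\ge1/2\big\}.$$

Clearly $g\subseteq A$. Let $x$ be uniform and $V$ be $p$-random.

If $[x,V]\not\subseteq g$, then $[x,V\cup W]\not\subseteq A$ with probability at least $1/2$ over $W$. The set $V\cup W$ has rate at most $2p$, so

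$$\Pr\big[x\in A,\ [x,V]\not\subseteq g\big]\le2\eta. \tag{16}$$

In particular $\|g-f\|\le3\eta$.

Now order the cube so that the points of $g$ come first, and let $y$ and $z$ be as in Lemma 4.3. If $[x,V]$ meets $g$, then $y\in g$. For $y_0\in g$, apply the lemma with $\Phi(U)$ the indicator of $[y_0,U]\not\subseteq A$. It shows that, given $x$ and $y=y_0$, we have $z\in A$ with probability at least $1/2$. Hence

$$\Pr\big[x\notin A,\ [x,V]\text{ meets }g\big]\le2\Pr[x\notin A,\ z\in A]\le2\Pr\big[z\in A,\ [z,V]\not\subseteq A\big]\le2\eta. \tag{17}$$

If $g$ is not constant on $[x,V]$, then the event in (16) or the event in (17) occurs. Thus $N_p(g)\le4\eta$. ■

## 5 All rates, and a converse

Collapse at one rate can be transferred to all smaller rates by averaging.

**Lemma 5.1** *For every Boolean $g$ and every $0<p\le1$ there is a function $G:\{0,1\}^n\to[0,1]$ with $\|G-g\|\le N_p(g)$ such that the following hold for all $q\le p/6$.*

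1. *For every $y$, and $q$-random $V$, we have $E\big[G(y)-\min_{[y,V]}G\big]\le6q/p$.*
2. *$N_q(G)\le12\,(q/p)\,N_p(g)$.*

**Proof:** Let $W_t$ be $(1-e^{-t})$-random, and put $T=p/3$. Define

$$\psi_y(t)=\Pr\big[[y,W_t]\subseteq g\big],\qquad G(y)=\frac1T\int_0^T\psi_y(t)\,dt,\qquad e(y)=\psi_y(0)-\psi_y(2T).$$

The function $\psi_y$ is nonincreasing and $\psi_y(0)=g(y)$. Moreover, $e(y)$ is at most the probability that $g$ is not constant on $[y,W_{2T}]$. Hence $\|G-g\|\le Ee(x)\le N_p(g)$.

Write $q=1-e^{-r}$, so that $r\le2q\le T$. For $y'\in[y,V]$ we have $[y',W_t]\subseteq[y,V\cup W_t]$, and $V\cup W_t$ has the law of $W_{t+r}$. It follows that

$$E\Big[G(y)-\min_{[y,V]}G\Big]\le\frac1T\int_0^T\big(\psi_y(t)-\psi_y(t+r)\big)\,dt\le\frac rT\,e(y)\le\frac{6q}p\,e(y). \tag{18}$$

This proves statement 1.

Now order the cube by decreasing value of $G$. Let $x$ be uniform, and let $y$ and $z$ be as in Lemma 4.3. Then $y$ maximizes $G$ on $[x,V]$. Apply that lemma with $\Phi(U)=G(y_0)-\min_{[y_0,U]}G$ and use (18). We get

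$$E[G(y)-G(z)]\le\frac{6q}p\,Ee(y).$$

Since $EG(z)=EG(x)$, adding (18) at the point $x$ gives

$$N_q(G)\le\frac{6q}p\big(Ee(y)+Ee(x)\big).$$

Both $e(x)$ and $e(y)$ are at most the probability, over $W_{2T}$, that $g$ is not constant on $[x,V\cup W_{2T}]$. The set $V\cup W_{2T}$ has rate at most $3T=p$. So both means are at most $N_p(g)$, which proves statement 2. ■

**Theorem 5.2** *There is an absolute constant $C$ such that for every nonconstant Boolean $f$ and every $0<\epsilon<1$ there is a Boolean $g$ with $\|f-g\|\le\epsilon$ and*

$$N_q(g)\le C\,qI(f)\,\log_2^2\frac{\epsilon}{qI(f)}\qquad\text{for all }0<q\le\min\Big(1,\frac{\epsilon}{CI(f)}\Big).$$

**Proof:** Write $I=I(f)$ and let $p=\epsilon/(3C_0I)$. If $p>1$, a constant function will do. Otherwise apply Theorem 4.1 and then Lemma 5.1. We obtain $G$ with $\|G-f\|\le\epsilon/3$ and $N_q(G)\le12C_0\,qI$ for $q\le p/6$.

Put $q_k=2^{1-k}p/6$ for $k\ge1$. By (1) and Markov's inequality, some threshold $g=G_\theta$ satisfies both

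$$\|g-f\|\le\epsilon\qquad\text{and}\qquad\sum_{k\ge1}\frac{N_{q_k}(g)}{k^2q_k}=O(I).$$

If $q_{k+1}<q\le q_k$, then $N_q(g)\le N_{q_k}(g)=O(k^2qI)$ and $k\le\log_2(p/q)$. ■

The logarithm comes from fixing one threshold for all rates. With a random threshold it disappears, and we can even make the bound hold at every input.

**Theorem 5.3** *For every Boolean $f$ and every $0<\epsilon<1$ there is a distribution on Boolean functions $g$ with $E\|g-f\|\le\epsilon$ and the following property. For every $x\in\{0,1\}^n$ and every $q$, if $V$ is $q$-random and independent of $g$, then*

$$\Pr_{g,V}\big[g\text{ is not constant on }[x,V]\big]=O\big(qI(f)/\epsilon\big).$$

**Proof:** We may assume that $f$ is not constant. Take $p$ and $G$ as in the previous proof, where again we may assume $p\le1$, and let $T=p/3$. Let $H_t$ be the operator that averages over flipping a $\frac12(1-e^{-2t})$-random set. These operators satisfy $H_sH_t=H_{s+t}$. Define

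$$h=\frac1T\int_0^TH_tG\,dt.$$

By (2), $\|h-f\|\le\|G-f\|+TI(f)\le\epsilon$. We take $g=h_\theta$ with $\theta$ uniform.

Let $q\le p/6$. The function $h$ is an average of translates of $G$, so it inherits statement 1 of Lemma 5.1. Thus

$$E\Big[h(x)-\min_{[x,V]}h\Big]\le6q/p.$$

Since this holds at every point, Lemma 4.3, with the cube ordered by decreasing value of $h$, gives

$$E\Big[\max_{[x,V]}h-h(z)\Big]\le6q/p.$$

Finally, $Eh(z)=H_rh(x)$ for some $r\le2q$, and therefore

$$Eh(z)-h(x)=\frac1T\Big(\int_T^{T+r}H_tG(x)\,dt-\int_0^rH_tG(x)\,dt\Big)\le6q/p.$$

Adding the three bounds shows that the probability in the theorem is at most $18q/p$. For $q>p/6$ this bound is trivial. ■

We turn to the converse. With both minima taken over Boolean $g$, define

$$a_p(f)=\min_g\big(\|f-g\|+N_p(g)\big),\qquad b_p(f)=\min_g\big(\|f-g\|+pI(g)\big).$$

**Theorem 5.4** *For every Boolean $f$ and every $0<p\le1$,*

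$$b_p(f)/13\le a_p(f)\le C_0\,b_p(f).$$

**Proof:** For the upper bound, apply Theorem 4.1 to a function attaining $b_p(f)$.

For the lower bound, let $g$ attain $a_p(f)$ and take $G$ from Lemma 5.1. Letting $q\to0$ in statement 2 gives $pI(G)\le12N_p(g)$. By (1), some threshold $g'$ of $G$ has $\|g'-g\|+pI(g')\le13N_p(g)$. The triangle inequality completes the proof. ■

**Remark 5.5** *Suppose that every function within distance $\epsilon$ of $f$ remains nonconstant under $R_p$ with probability at least $\epsilon$. Then $b_p(f)\ge\epsilon/C_0$. So every function within distance $\epsilon/(2C_0)$ of $f$ has influence at least $\epsilon/(2C_0p)$, and Boppana's bound applies to any circuit computing it.*

## 6 Examples

**The bound is optimal.** Let $f$ be the parity of $k$ variables, so that $I(f)=k$. Two independent points of $\rho\in R_p$ get different values with probability $\frac12(1-(1-p)^k)$. For every $g$ this probability is at most $2\|f-g\|+N_p(g)$. Hence $a_p(f)=\Omega(\min(1,pI(f)))$.

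**The function has to be changed.** Let $f$ be the indicator of the Hamming code of length $n=2^k-1$. Its influence is $2n/(n+1)<2$. For $p\ge4\ln n/n$, the starred columns of the parity check matrix have full rank except with probability at most $ne^{-pn/2}\le1/n$. The subcube then contains both codewords and other points. So $N_p(f)\ge1-1/n$.

This also happens for monotone functions. Fix $0<p<1$, and let $f$ indicate that at least $(1/2+p/4)n$ inputs equal 1. The influence is exponentially small in $n$. Yet a typical restriction takes both values, as is seen by setting all stars to 0 or all stars to 1.

**Noise stability is not enough.** Majority changes its value with probability only $O(\sqrt p)$ when a $p$-random set is resampled, whatever the value of $n$. On the other hand, every Boolean $g$ satisfies $I(g)\ge2E\big[g(x)\sum_i(2x_i-1)\big]$. For large $n$, the Cauchy–Schwarz inequality then gives $I(g)\ge\sqrt n/10$ for every $g$ within distance $1/10$ of majority. By Theorem 5.4, majority has $a_p\ge1/130$ as soon as $p\ge1/\sqrt n$.

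We leave open whether the remaining cases of the switching lemma can be recovered as well. Is every Boolean function $\epsilon$-close to a Boolean function whose Fourier mass above level $t$ is $O(2^{-t/k})$ for all $t$, with $k$ polynomial in $I(f)/\epsilon$?
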